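# On the Black-Box Complexity of Overcoming Small Gaps in Ellipsoidal Landscapes of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization in $\mathbb R^n$ of rugged functions $f$ with $q\le f\le \mathrm e^{2\delta}q$. Here $q(x)=(x-z)^\top A(x-z)$ is an unknown quadratic function with $|z|\le1$ and eigenvalues in $[1,\kappa]$. Such a function may contain gaps of relative size $1-\mathrm e^{-\delta}\approx\delta$ anywhere. Let $T$ be the number of function evaluations that the best black-box algorithm, knowing $\delta$ and $\kappa$, needs to come within distance $\varepsilon<\mathrm e^{-\delta}$ of $z$. Internal computation is free, and $\ln(\kappa/\varepsilon)$ is assumed to be polynomial in $n$.

We prove that $T$ is polynomial if and only if $\delta=O\big(\log n/n+\sqrt{\log n/(\kappa n)}\big)$. When $\delta\to0$ exceeds this threshold by an unbounded factor, we determine the exponent including its constant: $\ln T\sim n\kappa\delta^2/2$ for $\kappa\delta\le1$, and $\ln T\sim n(\delta-1/(2\kappa))$ for $\kappa\delta\ge1$. In particular, the threshold $\log n/n$, known for elitist selection with isotropic mutations, applies to every algorithm on this class once $\kappa\ge n/\ln n$.

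## 1 Introduction

An elitist evolution strategy (ES) keeps a search point, mutates it, and moves only if the mutant is at least as good. If all better points are far away, a single mutation has to cover that distance. Jägersküpper (2005a) calls this situation a *gap* and analyzes it for isotropic mutations.

As an introductory example, let $K=\mathrm e^\delta>1$, and let $f(x)=K^2|x|^2$ for $|x|<1$ and $f(x)=|x|^2$ otherwise. A point on the unit sphere faces a gap of size $\Delta=1-1/K$, because the better points form the open ball of radius $1/K$. A mutation can hit this ball only if its direction lies in a cone with half-angle $\arcsin(1/K)$. For an isotropic mutation this has probability at most $K^{-(n-1)}$, whatever its length. With the best length, the waiting time is $\mathrm e^{\delta n}$ up to polynomial factors (for bounded $K$). This is Jägersküpper's argument, and it yields his threshold $\Delta=O(\log n/n)$ for a polynomial runtime.

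The argument says nothing about other algorithms. That paper names recombination, populations and Metropolis-like selection as possible remedies. It also points out that covariance matrix adaptation (CMA; Hansen and Ostermeier (1996)) is not covered. So we may ask how much of the cost of a gap is due to the algorithm and how much is due to the landscape.

We answer this question for small gaps in the landscapes for which CMA was designed, namely ellipsoids of unknown shape. The function $f$ may be anything between an unknown convex quadratic $q$ and $K^2q$, where the eigenvalues of $q$ lie in $[1,\kappa]$. For $K=1$ the condition number is no obstacle, since $O(n^2)$ evaluations determine $q$. For $K>1$ it enters the exponent of the runtime, through the function

$$H_\kappa(\delta):=\begin{cases}\kappa\delta^2/2&\text{if }\kappa\delta\le1,\\ \delta-1/(2\kappa)&\text{if }\kappa\delta\ge1,\end{cases}$$

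known in statistics as Huber's function.

Let $T$ be the optimal number of evaluations for coming within distance $\varepsilon<1/K$ of the optimum (see Section 3), and let $\ln(\kappa/\varepsilon)$ be polynomial in $n$. We prove the following.

- If $\delta\to0$ and $nH_\kappa(\delta)/\ln n\to\infty$, then $\ln T=(1+o(1))\,nH_\kappa(\delta)$, however $\kappa$ depends on $n$. This is the main result (Theorem 3 and Corollary 1).
- $T$ is polynomial if and only if $nH_\kappa(\delta)=O(\log n)$.
- If $\kappa\ge n/\ln n$ and $K$ is bounded, then $T=K^n\,n^{\pm O(1)}$. Here $\delta$ need not tend to zero.

So there is a transition at $\kappa\delta=1$. Far below it, the optimal exponent is a vanishing fraction of the exponent $\delta n$ from the example. At the transition it is half of $\delta n$. Far above it, no algorithm improves on $\delta n$ in the leading order. The upper bounds use function values rather than ranks, and they count evaluations only.

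The closest earlier work concerns approximately convex functions. Belloni et al. (2015) minimize to accuracy $\varepsilon$ in polynomial time under additive errors of order $\varepsilon/n$. Singer and Vondrák (2015) prove lower bounds for erroneous oracles. Risteski and Li (2016) show that, for Lipschitz convex functions, the tolerable additive error is $\max\{\varepsilon^2/\sqrt n,\varepsilon/n\}$ up to logarithmic factors. Their two terms correspond to our two regimes, and our lower bound follows their idea of hiding a direction behind a radial function. See Pasechnyuk-Vilensky et al. (2023) and Loginov et al. (2026) for more recent results on tolerable noise levels.

For $\kappa=1$, an evaluation is an approximate distance query. Moran and Nesterova (2025) note that grid refinement then converges. Cabello and Giannopoulos (2024) bound the competitive ratio of the best search path between roughly $(K/4)^{n-1}$ (for $K\ge4$) and $(5K)^{n+1}$. For exact quadratic functions, the (1+1) ES is analyzed by Jägersküpper (2005b). To our knowledge, the dependence of the optimal exponent on the condition number has not been determined before.

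The difficult part is the upper bound. We have to show that, whatever the remaining uncertainty about the $\Theta(n^2)$ parameters of $q$ looks like, there is a point at which every possible answer is informative. The proof represents each candidate by a singular matrix and observes its kernel vector through Gaussian noise. The observation process is Eldan's (2013) stochastic localization, in the form described by El Alaoui and Montanari (2022).

Sections 2 and 3 collect the tools and define the scenario. The lower bound is proved in Section 4. Section 5 reduces upper bounds to a separation property, which is established for all $K$ in Section 6 and in its sharp form for small gaps in Section 7. The results are combined in Section 8 and discussed in Section 9.

## 2 Preliminaries

Throughout, $n\ge3$ and $N:=n+1$. We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $M\preceq M'$ if $M'-M$ is positive semidefinite. The $L^r$-norm of a random vector or matrix is that of its length or operator norm, respectively. In Sections 4 to 7, all constants hidden by the $O$-notation are absolute.

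We need an estimate for **spherical caps**. If $U$ is uniform on the unit sphere of $\mathbb R^D$, $D\ge3$, and $0\le r\le1$, then

$$\frac{r^{D-1}}{D-1}\ \le\ \mathsf P\{1-U_1^2\le r^2\}\ \le\ r^{D-1}.\tag{1}$$

Indeed, $1-U_1^2$ is beta distributed with parameters $\alpha=(D-1)/2$ and $1/2$, so the probability equals

$$\frac{r^{D-1}}{\mathrm B(\alpha,1/2)}\int_0^1u^{\alpha-1}(1-r^2u)^{-1/2}\,\mathrm du .$$

The integral lies between $1/\alpha$ and $\mathrm B(\alpha,1/2)$, and $\mathrm B(\alpha,1/2)\le2$.

Besides Itô's formula, we use the **innovations theorem** (Liptser and Shiryaev (2001), Chapter 7). Let $\xi$ be a bounded random vector, $W$ an independent standard Brownian motion, $y_t=t\xi+W_t$, and $\mathcal F_t$ the filtration generated by $y$. Then $y_t-\int_0^t\mathsf E[\xi\mid\mathcal F_u]\,\mathrm du$ is a standard Brownian motion with respect to $\mathcal F_t$.

## 3 Function Scenario

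Let $K=\mathrm e^\delta>1$ and $\kappa\ge1$. A *candidate* is a pair $\omega=(z,A)$ with $|z|\le1$ and a symmetric matrix $I\preceq A\preceq\kappa I$. We call $z$ its *center* and put

$$q_\omega(x):=(x-z)^\top A(x-z).$$

A function $f\colon\mathbb R^n\to\mathbb R$ is *admissible* if $q_\omega\le f\le K^2q_\omega$ for some candidate $\omega$. Then $z$ is the unique global optimum of $f$.

An admissible function may have arbitrarily many local optima. However, $q_\omega(y)<q_\omega(x)/K^2$ implies $f(y)<f(x)$. Hence, measured in the norm given by $A$, every gap has relative size at most $1-1/K$.

The introductory example is admissible with $\kappa=1$. So is Jägersküpper's function $\mathrm{Cliff}^\Delta$, which equals $|x|+\Delta$ for $|x|<1-\Delta$ and $|x|$ otherwise, after the monotone transformation to $K^2(\mathrm{Cliff}^\Delta-\Delta)^2$ with $K=(1-\Delta)/(1-2\Delta)$.

We use unrestricted black-box complexity in the sense of Droste, Jansen, and Wegener (2006), in its bounded-error form. An algorithm knows $n,K,\kappa$ and an accuracy $\varepsilon\in(0,1/K)$. It evaluates $f$ at adaptively chosen points and may use randomness. Let $T=T(n,K,\kappa,\varepsilon)$ be the least number such that some algorithm, on every admissible $f$, evaluates a point $x$ with $|x-z|\le\varepsilon$ within $T$ evaluations with probability at least $1/2$.

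## 4 Lower Bound for All Algorithms

The hard instances are perturbed cigar functions with the optimum on the long axis. For a unit vector $v$, let $z=v$ and $A=\kappa I-(\kappa-1)vv^\top$, and call the resulting quadratic $q_v$. If $|x|=t$ and $\langle x,v\rangle=tc$, then

$$q_v(x)=\psi(t,c):=\kappa t^2(1-c^2)+(tc-1)^2 .$$

Put $\kappa^*:=2K^2/(K^2-1)$ and define $a>1$ by

$$a^2:=\begin{cases}1+\kappa\sinh^2\delta&\text{if }\kappa\le\kappa^*,\\ K^2(1-1/\kappa)&\text{if }\kappa\ge\kappa^*.\end{cases}\tag{2}$$

Both expressions equal $(K^2+1)/2$ at $\kappa=\kappa^*$, so $\cosh\delta\le a\le K$. Moreover, $a^2\ge K^2(1-1/\kappa)$ holds for all $\kappa$, because $\kappa\sinh^2\delta+K^2/\kappa\ge2K\sinh\delta=K^2-1$.

Let $s:=\sqrt{1-a^{-2}}$. We claim that

$$\psi(t,s)\le\psi(t,c)\le K^2\psi(t,s)\qquad\text{for all }t\ge0,\ |c|\le s.\tag{3}$$

With $u:=ts$ and $y:=t(s-c)\in[0,2u]$ we have

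$$\psi(t,c)-\psi(t,s)=y\big((\kappa-1)(2u-y)+2\big)\ge0,$$

which is the left inequality.

For the right inequality, first let $\kappa\ge\kappa^*$. Maximizing over all real $c$ gives $\psi(t,c)\le\kappa t^2+\kappa/(\kappa-1)$. Since $K^2=a^2\kappa/(\kappa-1)$ and $a^2(1-s^2)=1$,

$$K^2\psi(t,s)-\kappa t^2-\frac{\kappa}{\kappa-1}=\frac{\kappa}{\kappa-1}\big(t^2-1+a^2(ts-1)^2\big)=K^2(t-s)^2\ge0 .$$

Now let $\kappa\le\kappa^*$. Then $\kappa t^2(1-s^2)=u^2/\sinh^2\delta$, and the right inequality of (3) reads

$$y\big((\kappa-1)(2u-y)+2\big)\le(K^2-1)\Big(\frac{u^2}{\sinh^2\delta}+(u-1)^2\Big)\qquad(0\le y\le2u).$$

For $\kappa=\kappa^*$ this has just been shown. The left side is nondecreasing in $\kappa$ and the right side does not depend on $\kappa$. This proves (3).

Let $G(x):=K^2\psi(|x|,s)$, and let $f_v(x)$ be the median of $q_v(x)$, $G(x)$ and $K^2q_v(x)$. The function $f_v$ is continuous and admissible. By (3), it coincides with $G$ outside the double cone

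$$C_v:=\{x: |\langle x,v\rangle|>s|x|\}.$$

The $\varepsilon$-ball around $v$ lies in $C_v$, since $\varepsilon<1/a=\sqrt{1-s^2}$.

Fix the random choices of an algorithm and run it on $G$. The resulting search points do not depend on $v$. The run on $f_v$ produces the same points up to and including the first one in $C_v$. For a uniformly random $v$, each of them lies in $C_v$ with probability at most $a^{-(n-1)}$, by (1). A union bound and averaging over the random choices complete the proof of the following theorem.

**Theorem 1** *Let $K>1$, $\kappa\ge1$, $0<\varepsilon<1/K$, and let $a$ be given by (2). For every randomized algorithm and every $k$ there is a continuous admissible function on which $k$ evaluations succeed with probability at most $k\,a^{-(n-1)}$. In particular, $T\ge a^{n-1}/2$.*

## 5 Upper-Bound Argumentation

Our algorithm maintains a finite set of candidates and discards those that contradict an evaluation, as the halving algorithm of learning theory does (cf. Littlestone (1988)). We first describe the search points that it needs.

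A *population* is a finitely supported probability distribution $\mu$ on candidates whose support contains at least two different centers. A *$p$-part* of $\mu$, for $0<p\le1$, is a probability distribution $\nu$ with $\nu\le\mu/p$. Examples are $\mu$ itself and $\mu$ conditioned on an event of probability at least $p$. Write $q_\nu:=\int q_\omega\,\mathrm d\nu$. We call $\mu$ *$(K,p)$-separable* if there are $x\in\mathbb R^n$ and $p$-parts $\nu,\nu'$ with

$$q_{\nu'}(x)>K^2q_\nu(x).$$

Let $\rho:=\mathrm e^{1/n}$, and note that $1-1/\rho\ge1/(2n)$. For the rest of this section, assume that every population is $(\rho^2K,p)$-separable.

**1. Discretization.** Let $h:=\varepsilon/(20n\sqrt\kappa)$. Take a maximal $h$-separated subset of the unit ball. Take also a maximal $1/(5n)$-separated subset of $\{A: I\preceq A\preceq\kappa I\}$ in the operator norm. Their product $\Omega$ is a set of candidates, and the usual volume argument gives $\ln|\Omega|=O(n^2\ln(n\kappa/\varepsilon))$.

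Let $q$ be the true quadratic, with parameters $(z,A)$. There is $\omega^*=(z^*,A^*)\in\Omega$ with $|z^*-z|\le h$ and $\|A^*-A\|\le1/(5n)$. If $|x-z|>\varepsilon$, then replacing $z$ by $z^*$ changes $\sqrt{q(x)}$ by a factor in $1\pm1/(20n)$. Replacing $A$ by $A^*$ changes the quadratic by a factor in $1\pm1/(5n)$. Hence $q(x)/\rho\le q_{\omega^*}(x)\le\rho\,q(x)$.

**2. The algorithm.** Start with $S=\Omega$. While $S$ contains two different centers, let $\mu$ be uniform on $S$ and choose $x,\nu,\nu'$ with

$$q^+:=q_{\nu'}(x)>\rho^4K^2q^-,\qquad q^-:=q_\nu(x).$$

We may assume $q^+\ge q_\mu(x)$, since $\nu'$ can otherwise be replaced by $\mu$. Evaluate $f(x)$, and keep exactly those $\omega\in S$ for which

$$f(x)/(\rho K^2)\le q_\omega(x)\le\rho f(x).$$

When the loop ends, evaluate the remaining center, if there is one. Unless an earlier search point was already within distance $\varepsilon$ of $z$, the candidate $\omega^*$ has survived, so this center is $z^*$. In both cases the algorithm succeeds.

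**3. Progress.** Let $Q_\omega$ be the $N\times N$ matrix of the form $(x,t)\mapsto(x-tz)^\top A(x-tz)$, where $\omega=(z,A)$. We use the potential

$$\Phi(S):=|S|\cdot\det\sum_{\omega\in S}Q_\omega .$$

Neither factor increases when candidates are discarded.

Suppose that $f(x)>\rho^2K^2q^-$. Then all survivors satisfy $q_\omega(x)\ge f(x)/(\rho K^2)>\rho q^-$. By Markov's inequality they have $\nu$-measure at most $1/\rho$. So at least a fraction $p/(2n)$ of $S$ is discarded.

Otherwise all survivors satisfy $q_\omega(x)\le\rho f(x)<q^+/\rho$. The discarded candidates then contribute at least $q^+/(2n)$ to $q_{\nu'}(x)$, and hence at least $p\,q_\mu(x)/(2n)$ to $q_\mu(x)$. So the form $\sum_S Q_\omega$ loses at least a fraction $p/(2n)$ of its value at $(x,1)$. Relative to the old matrix, the new one has all eigenvalues in $[0,1]$ and one eigenvalue at most $1-p/(2n)$.

In either case, $\Phi$ is multiplied by at most $1-p/(2n)$. Initially $\Phi\le|\Omega|(2\kappa|\Omega|)^N$, because $\|Q_\omega\|\le2\kappa$. While two different centers remain, the Schur complement formula gives

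$$\Phi(S)\ge\det\Big(\sum_{(z,A)\in S}A\Big)\cdot\min_x\sum_{\omega\in S}q_\omega(x)\ge h^2/2 .$$

Comparing these bounds limits the number of iterations.

**Lemma 1** *If every population is $(\mathrm e^{2/n}K,p)$-separable, then a deterministic algorithm succeeds on every admissible function within $O(n^4\ln(n\kappa/\varepsilon)/p)$ evaluations.*

## 6 Separation for Arbitrary Condition Numbers

We bring a population $\mu$ into a normal form. Write

$$q_\mu(x)=(x-\bar z)^\top B(x-\bar z)+d ,$$

where $B=\int A\,\mathrm d\mu$. We have $d>0$ because the centers are not all equal. On $\mathbb R^N$, replace $(x,t)$ by the coordinates $(B^{1/2}(x-t\bar z),\sqrt d\,t)$. Let $M_\omega$ be the matrix of the form $Q_\omega$ in the new coordinates, and let $M(\nu):=\int M_\omega\,\mathrm d\nu$. Let $\xi_\omega$ be the unit vector in the direction of $(B^{1/2}(z-\bar z),\sqrt d)$, and let $w:=(0,\dots,0,1)$. Then

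$$M(\mu)=I,\qquad M_\omega\xi_\omega=0,\qquad\langle\xi_\omega,w\rangle\ge(1+\kappa\,w^\top M_\omega w)^{-1/2}.\tag{4}$$

The last inequality follows from $w^\top M_\omega w=q_\omega(\bar z)/d$ and $B\preceq\kappa I\preceq\kappa A$. It is the only way in which $\kappa$ enters the separation proofs.

Vectors with $t\ne0$ are dense in $\mathbb R^N$. Therefore $\mu$ fails to be $(K,p)$-separable if and only if

$$M(\nu')\preceq K^2M(\nu)\qquad\text{for all $p$-parts }\nu,\nu'.\tag{5}$$

A first bound comes from isotropic sampling in the new coordinates. Draw $\omega$ from $\mu$ and, independently, $X$ uniformly from the unit sphere of $\mathbb R^N$. Write $X=c\,\xi_\omega+\sqrt{1-c^2}\,U$. Given $\omega$, the vector $U$ is uniform on the unit sphere of $\xi_\omega^\perp$, and $c$ is independent of $(\omega,U)$. By (4),

$$X^\top M_\omega X=(1-c^2)\,U^\top M_\omega U,\qquad\mathsf E[U^\top M_\omega U]=\frac{\mathsf E\operatorname{tr}M_\omega}{n}=1+\frac1n .$$

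By Markov's inequality, $U^\top M_\omega U<1+2/n$ with probability at least $1/(n+2)$. By (1), $1-c^2\le K^{-2}/(1+2/n)$ with probability at least $K^{-n}/(\mathrm en)$. Hence some unit vector $X$ satisfies

$$\mu\{\omega:X^\top M_\omega X<K^{-2}\}\ge p:=\frac{K^{-n}}{\mathrm e\,n(n+2)} .$$

Let $\nu$ be $\mu$ conditioned on this set and let $\nu'=\mu$. Then (5) is violated, so every population is $(K,p)$-separable. We use this with $\mathrm e^{2/n}K$ in place of $K$ and apply Lemma 1.

**Theorem 2** *For all $K>1$, $\kappa\ge1$ and $0<\varepsilon<1/K$, a deterministic algorithm succeeds on every admissible function within $O(n^6\ln(n\kappa/\varepsilon))\cdot K^n$ evaluations.*

## 7 Sharp Separation for Small Gaps

The preceding argument compares unusually low values with the mean. To match Theorem 1 we need unusually low and unusually high values at the *same* point. Two separate averaging arguments would produce two different points.

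We therefore construct two random points $X$ and $Y$ with exactly the same Gaussian distribution. The first is correlated with the kernel of a random candidate, and the second is anticorrelated with it. Each reveals so little about the candidate that the conditional distributions are essentially $p$-parts.

**Parameters.** Let $C_1$ be a large absolute constant, and let $\delta_0>0$ be sufficiently small in terms of $C_1$. In particular, $\delta_0\le1/100$ and $C_1\sqrt{\delta_0}\le1/2$. Assume $1/N\le\delta\le\delta_0$. Put $b:=(1+\kappa K^2)^{-1/2}$ and

$$s:=\begin{cases}(1+C_1\sqrt\delta)\,\delta/b&\text{if }\kappa\delta\le1,\\[2pt] (2\delta-b^2+C_1\delta^{3/2})^{1/2}&\text{if }\kappa\delta>1.\end{cases}$$

In the first case $b\ge\sqrt\delta/2$. In the second case $b^2\le\delta\le s^2$ and $b^2=1/\kappa-O(\delta^2)$. In both cases $s\le3\sqrt\delta<1$. Further, let

$$t_1:=Ns^2,\qquad t_2:=(1+\sqrt\delta)\,t_1,\qquad J:=\frac{t_2(1-b^2)}2,\qquad L:=16\ln N,$$

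$$p:=\tfrac14\exp\big(-J-2\sqrt{JL}-L\big).$$

We have $(1-b^2)/b^2=\kappa K^2$, and $H_\kappa(\delta)\ge\delta/2$ when $\kappa\delta>1$. Hence, in both cases,

$$J\le\big(1+O(\sqrt\delta)\big)\,N H_\kappa(\delta).\tag{6}$$

Suppose, for a contradiction, that a population $\mu$ in normal form satisfies (5) with this $p$. Then $\|M(\nu)-I\|\le K^2-1\le3\delta$ for every $p$-part $\nu$. The hidden constants in the following five steps do not depend on $C_1$.

**1. Removing outliers.** Each of the events $w^\top M_\omega w>K^2$ and $\operatorname{tr}M_\omega>K^2N$ has probability less than $p$. Otherwise, conditioning on it would give a $p$-part that violates (5). Let $\mu_0$ be $\mu$ conditioned on the absence of both events. Then $\mu_0\le2\mu$. By (4), on the support of $\mu_0$,

$$\|M_\omega\|\le2N,\qquad\langle\xi_\omega,w\rangle\ge b,\qquad|\xi_\omega-bw|^2\le1-b^2 .$$

**2. Observing the kernel.** Draw $\omega$ from $\mu_0$, and write $M=M_\omega$ and $\xi=\xi_\omega$. Observe $y_t=t\xi+W_t$, where $W$ is an independent standard Brownian motion in $\mathbb R^N$. Let $\mathcal F_t$ be the filtration of $y$ and $\mu_t$ the conditional distribution of $\omega$ given $\mathcal F_t$. Put

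$$M_t:=\mathsf E[M\mid\mathcal F_t],\qquad m_t:=\mathsf E[\xi\mid\mathcal F_t],\qquad\beta_t:=y_t-\int_0^tm_u\,\mathrm du .$$

Then $m_t$ is a martingale with $|m_t|\le1$, and $\beta$ is a Brownian motion with respect to $\mathcal F_t$.

We show that $\mu_t$ is close to a $p$-part for each fixed $t\le t_2$. For a candidate $\omega'$, let $\Lambda(\omega')$ be the likelihood ratio of $\mathcal N(t\xi_{\omega'},tI)$ to $\mathcal N(tbw,tI)$, evaluated at $y_t$. Let $\bar\Lambda:=\int\Lambda\,\mathrm d\mu_0$. By Bayes' formula, $\mathrm d\mu_t/\mathrm d\mu_0=\Lambda/\bar\Lambda$.

Since $\bar\Lambda$ is the density of the law of $y_t$ with respect to $\mathcal N(tbw,tI)$, we have $\mathsf P\{\bar\Lambda<\mathrm e^{-L}\}\le\mathrm e^{-L}$. Given the drawn candidate $\omega$, the variable $\ln\Lambda(\omega)$ is normal with variance $V=t|\xi-bw|^2\le2J$ and mean $V/2\le J$. So it exceeds $J+2\sqrt{JL}$ with probability at most $\mathrm e^{-L}$. Consequently,

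$$r_t:=\mu_t\Big\{\frac{\mathrm d\mu_t}{\mathrm d\mu_0}>\frac1{4p}\Big\}\qquad\text{satisfies}\qquad\mathsf E\,r_t\le2N^{-16}.$$

Remove this set from $\mu_t$ and add $r_t\mu_0$ instead. The result $\nu_t$ is a probability distribution with $\nu_t\le(1/(4p)+1)\mu_0\le\mu/p$, so it is a $p$-part of $\mu$. Moreover, $\|M_t-M(\nu_t)\|\le2Nr_t$. Using $r_t^4\le r_t$ and $\delta\ge1/N$, we get

$$\|M_t-M(\nu_t)\|_{L^4}\le3N^{-3}\le\delta^2,\qquad\|M_t-I\|_{L^4}\le4\delta.\tag{7}$$

**3. The kernel stays uncertain.** In the filtration generated by $\omega$ and $W$, we have $\mathrm d\beta_t=(\xi-m_t)\,\mathrm dt+\mathrm dW_t$. Because $M\xi=0$,

$$M\,\mathrm d\beta_t=-Mm_t\,\mathrm dt+M\,\mathrm dW_t .\tag{8}$$

The unknown $\xi$ has disappeared from this identity. After conditioning, its drift involves only $M_t$ and $m_t$, and $M_t$ is controlled by (7).

Let $t\le t_1$. Integrating (8) from $t$ to $t_2$ and conditioning on $\mathcal F_t$ gives

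$$\mathsf E\big[(M_{t_2}-I)(\beta_{t_2}-\beta_t)\mid\mathcal F_t\big]=-(t_2-t)\,m_t-\int_t^{t_2}\mathsf E\big[(M_u-I)m_u\mid\mathcal F_t\big]\,\mathrm du .$$

Here we used that $\beta$ and $m$ are martingales with respect to $\mathcal F_t$. The increment $\beta_{t_2}-\beta_t$ has $L^4$-norm at most $2\sqrt{N(t_2-t)}$. By (7), the left side therefore has $L^2$-norm at most $8\delta\sqrt{N(t_2-t)}$. The integral has $L^2$-norm at most $4\delta(t_2-t)$. Since $t_2-t\ge\sqrt\delta\,Ns^2$,

$$\mathsf E|m_t|^2\le\big(4\delta+8\delta^{3/4}/s\big)^2\le144\,\delta^{3/2}/s^2\qquad(t\le t_1).\tag{9}$$

**4. A linear and a quadratic gain.** Let $g:=\beta_{t_1}/\sqrt{Nt_1}$, which has distribution $\mathcal N(0,I/N)$. Define

$$\tau:=\frac{\mathsf E\operatorname{tr}M}N,\qquad D_1:=-\mathsf E[w^\top Mg],\qquad D_2:=\tau-\mathsf E[g^\top Mg].$$

By (8), (7) and $\mathsf E\langle w,m_t\rangle=\mathsf E\langle w,\xi\rangle\ge b$,

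$$D_1=\frac1{\sqrt{Nt_1}}\int_0^{t_1}\mathsf E[w^\top M_tm_t]\,\mathrm dt\ \ge\ s(b-4\delta).\tag{10}$$

Itô's formula for $\beta_t^\top M\beta_t$, together with (8), gives

$$D_2=\frac2{Nt_1}\int_0^{t_1}\mathsf E[\beta_t^\top M_tm_t]\,\mathrm dt .$$

By (7), replacing $M_t$ by $I$ changes the integrand by at most $4\delta\sqrt{Nt_1}$. Furthermore,

$$\mathsf E\langle\beta_t,m_t\rangle=\mathsf E\langle\beta_t,\xi\rangle=\int_0^t\mathsf E\langle\xi-m_u,\xi\rangle\,\mathrm du=\int_0^t\big(1-\mathsf E|m_u|^2\big)\,\mathrm du .$$

With (9) and $s\le3\sqrt\delta$ we obtain

$$D_2\ \ge\ s^2-144\,\delta^{3/2}-8\delta s\ =\ s^2-O(\delta^{3/2}).\tag{11}$$

**5. Two points with the same distribution.** Let $g'\sim\mathcal N(0,I/N)$ be independent of everything else. For $\sigma,\theta\in[0,1]$ put

$$X:=\sigma w+g,\qquad Y:=\sigma w-\theta g+\sqrt{1-\theta^2}\,g' .$$

Expanding the quadratic forms yields

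$$\mathsf E[X^\top MX]=\sigma^2\mathsf E[w^\top Mw]-2\sigma D_1+\tau-D_2,$$

$$\mathsf E[Y^\top MY]=\sigma^2\mathsf E[w^\top Mw]+2\sigma\theta D_1+\tau-\theta^2D_2 .$$

On the left sides we may replace $M$ by $M_{t_1}$, because $X$ and $Y$ depend only on $\mathcal F_{t_1}$ and $g'$. By (7), we may then replace it by $M(\nu_{t_1})$ at a cost of $O(\delta^2)$.

For $x\in\mathbb R^N$, let $F(x)$ be the minimum of $x^\top M(\nu)x$ over all $p$-parts $\nu$. This is a deterministic function with $F(x)\le|x|^2$. By (5), $F(x)\le x^\top M(\nu)x\le K^2F(x)$ for every $p$-part $\nu$. Since $X$ and $Y$ have the same distribution,

$$\mathsf E[Y^\top M(\nu_{t_1})Y]-\mathsf E[X^\top M(\nu_{t_1})X]\le(K^2-1)\,\mathsf EF(X)\le(K^2-1)(1+\sigma^2).$$

Altogether,

$$2\sigma(1+\theta)D_1+(1-\theta^2)D_2\ \le\ 2\delta(1+\sigma^2)+O(\delta^2).\tag{12}$$

If $\kappa\delta\le1$, take $\sigma=\theta=1$. By (10) and $b\ge\sqrt\delta/2$, the left side of (12) is at least

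$$4sb(1-8\sqrt\delta)\ \ge\ 4\delta+4(C_1-12)\delta^{3/2}.$$

If $\kappa\delta>1$, take $\sigma=b/s$ and $\theta=\sigma^2$. By (10) and (11), the left side of (12) is at least

$$2(1+\sigma^2)b^2+(1-\sigma^4)s^2-O(\delta^{3/2})=(1+\sigma^2)(s^2+b^2)-O(\delta^{3/2}),$$

where $s^2+b^2=2\delta+C_1\delta^{3/2}$.

In both cases (12) fails once $C_1$ is large enough. This contradiction, together with (6), proves the following lemma.

**Lemma 2** *There is an absolute constant $\delta_0>0$ such that, for $1/N\le\delta\le\delta_0$, $\kappa\ge1$ and $E:=NH_\kappa(\delta)$, every population is $(\mathrm e^\delta,p)$-separable for some $p=p(n,\delta,\kappa)$ with*

$$\ln(1/p)\le\big(1+O(\sqrt\delta)\big)E+O\big(\sqrt{E\ln N}+\ln N\big).$$

## 8 The Exponent and the Polynomial Range

We now combine the bounds. Write $H:=H_\kappa(\delta)$, and note that

$$\tfrac12\min\{\kappa\delta^2,\delta\}\le H\le\min\{\kappa\delta^2,\delta\}.\tag{13}$$

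For the lower bound, let $\delta\le1/2$. If $\kappa\delta\le1$, then $\kappa\le1+\coth\delta=\kappa^*$, and so

$$\ln a\ge\tfrac12\ln(1+\kappa\delta^2)\ge(1-\delta)H .$$

If $\kappa\delta>1$, then $\kappa>2$, and so

$$\ln a\ge\delta+\tfrac12\ln(1-1/\kappa)\ge H-\frac1{2\kappa^2}\ge H-\frac{\delta^2}2\ge(1-\delta)H .$$

In both cases Theorem 1 gives $\ln T\ge(1-\delta)nH-2$.

For the upper bound, put $\delta':=\delta+2/n$. If $\delta'\le\delta_0$, apply Lemma 2 with $\delta'$, and then Lemma 1. Since $H_\kappa$ is 1-Lipschitz, $E=NH_\kappa(\delta')\le nH+O(1)$. Since $E=O(n)$, we also have $\sqrt{\delta'}\,E\le\sqrt\delta\,E+O(\sqrt E)$. This gives the upper bound stated below.

If $\delta'>\delta_0$, then either $\delta\ge\delta_0/2$, so that $\delta=O(\sqrt\delta\,H)$ by (13), or $\delta<\delta_0/2$ and $n<4/\delta_0$, so that $n\delta<2$. In both cases the same upper bound follows from Theorem 2. We have proved our main result.

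**Theorem 3** *There is an absolute constant $C$ such that, for all $n\ge3$, $0<\delta\le1/2$, $\kappa\ge1$ and $0<\varepsilon<\mathrm e^{-\delta}$, with $H=H_\kappa(\delta)$,*

$$(1-\delta)\,nH-2\ \le\ \ln T\ \le\ (1+C\sqrt\delta)\,nH+C\big(\sqrt{nH\ln n}+\ln n\big)+\ln\ln\frac{n\kappa}\varepsilon .$$

*The lower bound holds for all randomized algorithms, even on continuous admissible functions. The upper bound is attained by a deterministic algorithm.*

For $\delta>1/2$ the complexity is exponential, because $a\ge\cosh\delta$. So (13) identifies the polynomial range. Finally, for $\kappa\ge n/\ln n$ we have $a^{n-1}\ge K^{n-1}(1-1/\kappa)^{(n-1)/2}\ge K^{n-1}/n$, which can be compared with Theorem 2.

**Corollary 1** *Let $\delta>0$, $\kappa\ge1$ and $0<\varepsilon<\mathrm e^{-\delta}$ depend on $n$, with $\ln(\kappa/\varepsilon)=\mathrm{poly}(n)$.*

1. *$T=\mathrm{poly}(n)$ if and only if $\delta=O\big(\log n/n+\sqrt{\log n/(\kappa n)}\big)$.*
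2. *If $\delta\to0$ and $nH_\kappa(\delta)/\ln n\to\infty$, then $\ln T=(1+o(1))\,nH_\kappa(\delta)$.*
3. *If $\kappa\ge n/\ln n$ and $\delta=O(1)$, then $T=\mathrm e^{\delta n}\,n^{\pm O(1)}$.*

## 9 Discussion and Conclusion

As an illustration, take $\delta=n^{-2/3}$ and $\varepsilon=2^{-n}$. An elitist ES with isotropic mutations needs $\exp((1+o(1))\,n^{1/3})$ evaluations to cross a spherical gap of this size, even with the best step length. For the best algorithm, the cost depends on the condition number:

| $\kappa$ | optimal number of evaluations |
|---|---|
| $O(n^{1/3}\log n)$ | polynomial |
| $n^{1/2}$ | $\exp((1/2+o(1))\,n^{1/6})$ |
| $n^{2/3}$ | $\exp((1/2+o(1))\,n^{1/3})$ |
| $n$ | $\exp((1+o(1))\,n^{1/3})$ |

If the matrix $A$ were known, a linear change of coordinates would reduce every row to the first one. The growth is therefore the price of having to learn the shape. The hard instances have only two distinct eigenvalues, and a single direction is unknown. The perturbation keeps every algorithm from seeing this direction until a search point falls into the cone around it. Covariance matrix adaptation, recombination, populations and non-elitist selection are all subject to this bound.

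The upper bounds describe how many evaluations are needed. Our algorithm stores up to exponentially many candidates, uses function values, and knows $K$, the eigenvalue range and the minimum value $0$. We have not shown that a rank-based or computationally efficient ES attains the exponent $nH_\kappa(\delta)$.

For fixed $K$ and $\kappa$, our bounds do not meet: the constant in the exponent is determined only up to a factor $1+O(\sqrt\delta)$. We conjecture that the base $a$ from (2) is the correct one for all $K$ and $\kappa$, which would mean that perturbed cigars are always the hardest instances.

## References

Belloni, A., Liang, T., Narayanan, H., Rakhlin, A. (2015): *Escaping the local minima via simulated annealing: Optimization of approximately convex functions.* In *Proceedings of the 28th Conference on Learning Theory (COLT)*.

Cabello, S., Giannopoulos, P. (2024): *Searching in Euclidean spaces with predictions.* arXiv:2408.04964.

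Droste, S., Jansen, T., Wegener, I. (2006): *Upper and lower bounds for randomized search heuristics in black-box optimization.* Theory of Computing Systems, 39:525–544.

El Alaoui, A., Montanari, A. (2022): *An information-theoretic view of stochastic localization.* IEEE Transactions on Information Theory, 68(11):7423–7426.

Eldan, R. (2013): *Thin shell implies spectral gap up to polylog via a stochastic localization scheme.* Geometric and Functional Analysis, 23:532–569.

Hansen, N., Ostermeier, A. (1996): *Adapting arbitrary normal mutation distributions in evolution strategies: The covariance matrix adaptation.* In *Proceedings of the IEEE Int'l Conference on Evolutionary Computation (ICEC)*, 312–317.

Jägersküpper, J. (2005a): *On the complexity of overcoming gaps when using elitist selection and isotropic mutations.* Technical Report CI-198/05, SFB 531, Universität Dortmund.

Jägersküpper, J. (2005b): *Rigorous runtime analysis of the (1+1) ES: 1/5-rule and ellipsoidal fitness landscapes.* In *Foundations of Genetic Algorithms 8 (FOGA 2005)*, volume 3469 of *LNCS*, Springer.

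Liptser, R. S., Shiryaev, A. N. (2001): *Statistics of Random Processes I: General Theory.* Second edition, Springer.

Littlestone, N. (1988): *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm.* Machine Learning, 2:285–318.

Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., Gasnikov, A. (2026): *Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions.* arXiv:2610.05517.

Moran, S., Nesterova, E. (2025): *Reconstruction and secrecy under approximate distance queries.* arXiv:2511.06461.

Pasechnyuk-Vilensky, D., Pavlov, I., Takáč, M., Gasnikov, A. (2023): *Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization.* arXiv:2306.16371.

Risteski, A., Li, Y. (2016): *Algorithms and matching lower bounds for approximately-convex optimization.* In *Advances in Neural Information Processing Systems 29*.

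Singer, Y., Vondrák, J. (2015): *Information-theoretic lower bounds for convex optimization with erroneous oracles.* In *Advances in Neural Information Processing Systems 28*.
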